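# The Limits of Separable Upper Bounds in Networked Multiagent Planning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a networked distributed POMDP (ND-POMDP), the value of every joint policy is a sum of linear functions of marginal occupancy states. We ask whether a proof of optimality can be split in the same way. Suppose that overlapping clusters of agents are solved exactly and exchange payments that are polynomials in the marginal occupancies they share. For every network and every family of clusters, we determine the worst-case ratio between the best resulting upper bound and the optimum. It is a fractional covering number, and a fixed division of the rewards already guarantees it. For a tree of maximum degree $\Delta$ split into its edges, the ratio is $\Delta$, although messages over whole policies are exact there. The ratio persists for all degrees below $2^{T-1}$, in models of size polynomial in the horizon $T$. As a consequence, piecewise-linear payments need doubly exponentially many bounded $\alpha$-vectors. This growth is caused by the unaffectable state. Without it, a degree logarithmic in the size of the local models nearly closes the gap on trees, at every horizon.

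**Categories and Subject Descriptors**

I.2.11 [**Artificial Intelligence**]: Distributed Artificial Intelligence—*Multiagent systems*

**Keywords**

ND-POMDPs, occupancy states, upper bounds, dual decomposition, secret sharing

## 1. INTRODUCTION

Optimal planning for decentralized POMDPs is NEXP-hard [7], so exact solvers rely on structure. In ND-POMDPs [15], agents evolve independently given an unaffectable state, and rewards couple only small groups called factors. Dibangoye, Amato, Buffet and Charpillet [11] showed that policy values in this model depend on the occupancy state only through its marginals over factors. They used this fact to store both lower and upper bounds factor by factor.

The two kinds of bound are not alike. A lower bound concerns one policy, so it separates whenever policy values do. An upper bound concerns all policies, and factors that share an agent may want different things from it. *How well can optimality be certified by parts of the network that interact only through marginal occupancy states?*

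The standard sound way to split a maximization is dual decomposition, in which subproblems exchange payments that cancel in total [21]. For graphical models it is exact on trees. The same holds for ND-POMDPs if messages are tables over whole policies, as in the algorithm GOA [15], but those tables are doubly exponential in the horizon. Linear payments have been used for weakly coupled and hierarchical MDPs [2, 13], and sums of optimistic subproblem values for factored Dec-POMDPs [16]. Oliehoek et al. [17] study a factor graph over agents' types, which can have cycles even when the agents form a tree. Some loss is therefore to be expected. To our knowledge, its size has not been determined, nor whether larger clusters or nonlinear payments remove it.

This paper settles both points. We define a number $\rho$ from the factors and clusters alone, and prove the following.

- Dividing the rewards in fixed proportions gives a bound within a factor $\rho$ of the optimum (Theorem 1).
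- In the worst case, no payments of degree below $2^{T-1}$ do better (Theorem 2). Lipschitz payments need doubly exponentially many features to do better (Corollary 1).
- For each fixed degree, the ratio $\rho$ already occurs with two steps and completely independent dynamics (Theorem 3).
- If the unaffectable state has $W$ trajectories and each agent has at most $n$ state-action pairs, degree $O(W\log n/\varepsilon^2)$ gives error $\varepsilon$ per edge and step on trees (Theorem 4). Neither $W$ nor $\log n$ can be dropped.

The constructions hide each agent's decision from all the marginals while still letting the rewards test it. They borrow Shamir's secret sharing [19], its recursive and multivariate forms [6, 5], and the soundness argument of the sum-check protocol [14]. Related ideas appear in algebraic zero knowledge [9] and in the duality between secret sharing and polynomial approximation [8]. Inconsistent linear systems are a classical source of relaxation gaps [18]. Those gaps rely on expansion, whereas ours occur on every network that is actually split, including a path of three agents.

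## 2. BACKGROUND

This section fixes notation and explains why upper bounds need separate treatment.

### 2.1 ND-POMDPs

DEFINITION 1. *An **ND-POMDP** with $N$ agents and steps $t=0,\dots,T-1$ consists of:*

1. *a Markov chain $(s_0^t)$ on a finite set $S_0$, the **unaffectable state**;*
2. *for each agent $i$, finite sets $S_i,A_i,Z_i$ of local states, actions and observations, and a kernel $p_i(s_i',z_i\mid s_i,s_0,a_i)$, applied independently of the other kernels;*
3. *independent initial distributions on $S_0,S_1,\dots,S_N$;*
4. *$M$ sets $u$ of agents, the **factors**, with rewards $r_u^t(s_0,(s_i,a_i)_{i\in u})\ge0$.*

We assume that each factor has at least two agents, since individual rewards can be merged into larger factors. A clock in the local states would remove the dependence of rewards on $t$.

A local policy $\pi_i$ maps the action-observation histories of agent $i$ to actions. For a set $J$ of agents, write $\pi_J=(\pi_i)_{i\in J}$. The expected total reward of factor $u$ depends only on $\pi_u$ and is denoted $\upsilon_u(\pi_u)$. The optimal value is $\upsilon^*=\max_\pi\sum_u\upsilon_u(\pi_u)$.

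### 2.2 Marginal Occupancies

An occupancy state is the joint law of the state and the agents' histories [10]. It is convenient to treat all steps at once. The *trace* of $J$ in an episode lists the unaffectable states together with the local states, actions and observations of the agents in $J$. Its law $\eta_J^\pi$ is the *marginal occupancy* of $J$.

This law depends only on $\pi_J$, and the marginal occupancy states of [11] are marginals of it. Their separability theorem says, in these terms, that $\upsilon_u$ is linear in $\eta_u^\pi$.

We will use a standard consequence of Hoeffding's lemma. If each of $Y_1,\dots,Y_L$ is an average of $k$ independent variables lying in an interval of length $b$, then

$$\mathbb E\max_l|Y_l-\mathbb EY_l|\le b\sqrt{\ln(2L)/(2k)}.\tag{1}$$

### 2.3 Why Stored Shares Cannot Simply Be Reused

The upper bound of [11] divides the value of a visited occupancy state into shares, indexed by factors and their histories, and interpolates each share separately. Lemma 2 of that paper justifies this under a policy-equivalence hypothesis. The hypothesis cannot be checked from a factor's own marginal.

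To see this, take one step and factors $\{1,2\}$ and $\{2,3\}$. The first pays 1 if agent 2 plays *left*. The second pays 2 if agent 2 plays *right* and the local state of agent 3 is *on*. When agent 3 is on, the optimal shares are $(0,2)$. Now switch agent 3 off. The first marginal is unchanged and the second factor can earn nothing. Reusing the first share gives a total of 0, but the optimum is 1.

A factor's bound must therefore account for what the others would pay to influence its agents.

## 3. SPLITTING UPPER BOUNDS

We now define bounds that are sound by construction, and prove a guarantee for them.

### 3.1 Price Bounds

Fix a family $\mathcal K$ of sets of agents, called *clusters*, such that every factor lies in a cluster. Assign each factor to one cluster containing it, its *home*. Let $\upsilon_K$ be the sum of the $\upsilon_u$ whose home is $K$.

DEFINITION 2. *A **price system** gives each ordered pair of distinct clusters a real function $\lambda_{K,K'}$ of $\pi_{K\cap K'}$, with $\lambda_{K',K}=-\lambda_{K,K'}$. Its bound is*

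$$\bar\upsilon(\lambda)=\sum_K\max_{\pi_K}\Big(\upsilon_K(\pi_K)+\sum_{K'\ne K}\lambda_{K,K'}(\pi_{K\cap K'})\Big).$$

*It has **degree** $k\ge1$ if each $\lambda_{K,K'}$ is a polynomial of degree at most $k$ in the entries of $\eta^\pi_{K\cap K'}$. Let $\bar\upsilon_k$ be the infimum of the bound over systems of degree $k$, and $\bar\upsilon_\infty$ the infimum over all systems.*

Prices cancel under every joint policy, so

$$\upsilon^*\le\bar\upsilon_\infty\le\dots\le\bar\upsilon_2\le\bar\upsilon_1.$$

The definition is generous. Clusters are solved exactly, and coefficients may be unbounded and may depend on the whole problem. Degree one already allows a separate payment for every joint history of every overlap.

For the dual view, give each cluster $K$ a distribution $\mu_K$ over its joint policies. Draw one policy from $\mu_K$ and run it for $k$ independent episodes. Call the family $(\mu_K)$ *$k$-consistent* if, for all $K,K'$, the $k$ traces of $K\cap K'$ have the same joint law under $\mu_K$ and $\mu_{K'}$. Call it *$\infty$-consistent* if $\pi_{K\cap K'}$ itself has the same law under both.

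LEMMA 1. *For $1\le k\le\infty$, $\bar\upsilon_k$ is the maximum of $\sum_K\mathbb E_{\mu_K}\upsilon_K$ over $k$-consistent families.*

PROOF. Replace each maximum over policies by a maximum over $\mu_K$. Linear programming duality lets us exchange these maxima with the infimum over prices. Each unordered pair of clusters then contributes $\mathbb E_{\mu_K}\lambda_{K,K'}-\mathbb E_{\mu_{K'}}\lambda_{K,K'}$. The infimum is $-\infty$ unless this difference vanishes for every allowed price.

The entries of a marginal occupancy sum to one. Its polynomials of degree at most $k$ are therefore exactly the expectations of functions of $k$ independent traces, and the condition is $k$-consistency. For unrestricted prices it is $\infty$-consistency. □

If $\mathcal K$ has a junction tree, distributions that agree on overlaps are the marginals of one joint distribution [20]. In that case $\bar\upsilon_\infty=\upsilon^*$. The edges of a tree form such a family.

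### 3.2 The Covering Ratio

Call two factors adjacent if they share an agent.

DEFINITION 3. *A set $P$ of factors is a **packing** if each of its connected components lies within a single cluster. The **covering ratio** is*

$$\rho=\min\Big\{\sum_Py_P:\ y\ge0,\ \sum_{P\ni u}y_P\ge1\text{ for every factor }u\Big\},$$

*where $P$ ranges over packings.*

When the factors and clusters are both the edges of a graph, packings are matchings and $\rho$ is the fractional edge-chromatic number. The next guarantee is an averaging argument in the style of Baker [3].

THEOREM 1. *Every ND-POMDP satisfies $\bar\upsilon_1\le\rho\,\upsilon^*$.*

PROOF. Subsets of packings are packings, so there is an optimal $y$ with $\sum_{P\ni u}y_P=1$ for all $u$. For each packing $P$ and each component $C$ of $P$, give the term $y_P\sum_{u\in C}\upsilon_u$ to a cluster containing $C$. This only moves fractions of each $\upsilon_u$ between clusters that contain $u$, so it is a price system of degree one. Its bound is at most

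$$\sum_Py_P\sum_C\max_\pi\sum_{u\in C}\upsilon_u=\sum_Py_P\max_\pi\sum_{u\in P}\upsilon_u\le\rho\,\upsilon^*.$$

The equality holds because distinct components have no agent in common. The inequality holds because rewards are nonnegative. □

The proportions used here ignore both the dynamics and the rewards. One might expect prices fitted to the problem to have a better guarantee. The next section shows that they do not.

## 4. HIDING DECISIONS FROM MARGINALS

Throughout this section the factors and clusters are arbitrary but fixed, and implicit constants may depend on them. Let $q$ be a prime and $\mathbb F$ the field with $q$ elements.

### 4.1 A Linear System of Conflicts

By duality in Definition 3, there are weights $c_u\ge0$ with

$$\sum_uc_u=\rho,\qquad\sum_{u\in P}c_u\le1\ \text{ for every packing }P.$$

Single factors are packings, so $c_u\le1$. In our constructions, factor $u$ pays either $c_u$ or nothing. Suppose that, under every policy and for each non-packing $P$, the probability that all factors of $P$ pay is at most $\delta$. A union bound then gives

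$$\upsilon^*\le1+\rho\,2^M\delta.\tag{2}$$

Give each agent an unknown $x_i\in\mathbb F^{\mathcal K}$. Associate with factor $u$ the following equations, for all $i,j\in u$:

$$x_i=x_j,\qquad\sum_Kx_i(K)=1,\qquad x_i(K)=0\ \text{ whenever }u\not\subseteq K.$$

Write them as $\Phi_ux=b_u$, where $\Phi_ux=\sum_{i\in u}\Phi_{u,i}x_i$ is a linear map into a vector space $Y_u$. Let $e_K$ be the unit vector of coordinate $K$.

LEMMA 2. *(a) Setting every $x_i=e_K$ solves the equations of every factor $u\subseteq K$.*

*(b) If $P$ is not a packing, there are linear forms $\psi_u$ on $Y_u$, for $u\in P$, such that $\sum_{u\in P}\psi_u(\Phi_ux)=0$ for all $x$ and $\sum_{u\in P}\psi_u(b_u)=1$.*

PROOF. Part (a) is immediate. For (b), suppose that $x$ solves all the equations of $P$. On a component of $P$ the vectors $x_i$ coincide. Their common value has a nonzero coordinate $K$, so every factor of the component lies in $K$. Hence $P$ is a packing. The system of a non-packing is therefore inconsistent, and some linear combination of its equations reads $0=1$. □

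Each cluster can thus satisfy its own factors, but different clusters use different solutions. It remains to make those solutions look the same in every overlap.

### 4.2 Long Horizons

Fix $m\ge0$ and $d\ge1$ with $q>d+1$. Consider the tree of words of length at most $m$ over $\mathbb F^\times=\mathbb F\setminus\{0\}$.

A *sharing* of a vector $y$ is a vector-valued function $f$ on this tree such that $f(\emptyset)=y$ and, at every inner node $h$,

$$f(hw)=f(h)+f'_h(w)\qquad\text{for all }w\in\mathbb F^\times.$$

Here $f'_h$ is a polynomial of degree at most $d$ with zero constant term, and it is determined by $f$. The sharings of $0$ form a vector space, and the sharings of $y$ form a coset of it.

LEMMA 3. *For every set $Q$ of fewer than $(d+1)^m$ leaves, some sharing $\gamma$ of the scalar $1$ vanishes on $Q$.*

PROOF. We use induction on $m$. For $m=0$ the set $Q$ is empty. Otherwise, call a child of the root heavy if at least $(d+1)^{m-1}$ leaves of $Q$ lie in its subtree. There are at most $d$ heavy children. Give child $w$ the value $\prod_{a\text{ heavy}}(1-w/a)$. Extend by zero below the heavy children. Below each other child, use the appropriate multiple of the sharing supplied by induction. □

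THEOREM 2. *For all $T\ge2$, $d\ge1$ and primes $q>d+1$, there is an ND-POMDP with the given factors and horizon $T$ such that*

$$\bar\upsilon_k=\rho\ \text{ for all }k<(d+1)^{T-1},\qquad\upsilon^*\le1+\rho\,2^M\frac{d(T-1)}{q-1}.$$

*It has $|S_0|=|Z_i|=q-1$, $|S_i|\le q^{O(1)}$ and $|A_i|\le q^{O(d)}$.*

PROOF. *The model.* Let $m=T-1$. The unaffectable states $w_0,w_1,\dots$ are independent and uniform on $\mathbb F^\times$. Every agent observes $w_t$ after acting at step $t$.

The local state of agent $i$ consists of a register $g_{i,u}\in Y_u$ for each factor $u\ni i$. The initial values $g^0_{i,u}$ are fixed, with $\sum_{i\in u}g^0_{i,u}=b_u$.

An action of agent $i$ consists of an announcement $x_i\in\mathbb F^{\mathcal K}$ and, for each register, a $Y_u$-valued polynomial $a_{i,u}$ of degree at most $d$ with zero constant term. At step $t$ the register increases by $a_{i,u}(w_t)$. Rewards occur only at step $m$, when factor $u$ pays $c_u$ if

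$$\Phi_ux=\sum_{i\in u}g_{i,u}.$$

*The optimum is small.* Fix a joint policy and a non-packing $P$. With $\psi_u$ from Lemma 2, put

$$\xi_t=\sum_{u\in P}\psi_u\Big(\sum_{i\in u}g^t_{i,u}\Big).$$

Then $\xi_0=1$, and $\xi_m=0$ whenever all factors of $P$ pay. Given $w_0,\dots,w_{t-1}$, the value $\xi_{t+1}$ is a polynomial in $w_t$ of degree at most $d$ with constant term $\xi_t$. If $\xi_t\ne0$, this polynomial has at most $d$ roots. Hence $\Pr(\xi_m=0)\le md/(q-1)$, and (2) gives the bound on $\upsilon^*$.

*Every cluster can be paid in full.* Define $\mu_K$ as follows. For each $i\in K$, independently draw a uniform sharing $X_i$ of $e_K$. Then, independently for each factor $u$, draw sharings $G_{i,u}$ of $g^0_{i,u}$ for $i\in u\cap K$:

- If $u\not\subseteq K$, draw them independently and uniformly.
- If $u\subseteq K$, draw them uniformly subject to $\sum_{i\in u}G_{i,u}=\Phi_uX$ at every node. This is possible because $\Phi_uX$ is a sharing of $b_u$, by Lemma 2(a).

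After observing an inner node $h$, agent $i$ announces $0$ and plays the polynomials $(G_{i,u})'_h$. At a leaf $h$, it announces $X_i(h)$ and plays zero polynomials. Its registers at node $h$ equal $G_{i,u}(h)$, so every factor inside $K$ always pays. Thus $\sum_K\mathbb E_{\mu_K}\upsilon_K=\rho$.

*The family is $k$-consistent.* Let $J=K\cap K'$, and condition on the unaffectable states of the $k$ episodes. They determine a set $Q$ of at most $k$ leaves. The traces of $J$ are then a fixed function of the restrictions $X_i|_Q$ and the sharings $G_{i,u}$, for $i\in J$.

Consider a factor $u\not\subseteq J$. Under either cluster's distribution, the sharings $(G_{i,u})_{i\in u\cap J}$ are independent and uniform, whatever $X$ is. Indeed, if the sum constraint is present, it merely determines the sharing of one agent in $u\setminus J$.

For a factor $u\subseteq J$, the law of $(G_{i,u})_{i\in u}$ given $X$ depends only on $\Phi_uX$, in the same way for both clusters. It therefore suffices to show that

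$$\big((X_i|_Q)_{i\in J},\ (\Phi_uX)_{u\subseteq J}\big)\tag{3}$$

has the same law under $\mu_K$ and $\mu_{K'}$.

Take $\gamma$ from Lemma 3 and add $\gamma\cdot(e_{K'}-e_K)$ to every $X_i$ with $i\in J$. This turns independent uniform sharings of $e_K$ into independent uniform sharings of $e_{K'}$. It leaves each $X_i|_Q$ unchanged. It also leaves $\Phi_uX$ unchanged for $u\subseteq J$, since both $e_K$ and $e_{K'}$ solve the equations of such a factor. So (3) has the same law under both distributions.

Lemma 1 now gives $\bar\upsilon_k\ge\rho$, and zero prices give $\bar\upsilon_k\le\rho$. □

Taking $d=1$ and $q=O(T/\varepsilon)$ yields a model of size polynomial in $T/\varepsilon$ with $\upsilon^*\le1+\varepsilon$. Together with Theorem 1, this shows that the supremum of $\bar\upsilon_k/\upsilon^*$ is exactly $\rho$. Moreover, $\rho=1$ only when each connected component of the network lies in one cluster, so every real split has a gap.

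In this model the common observations determine all local states. The theorem therefore also applies to fully observed factored MDPs.

### 4.3 Feature-Based Prices

Solvers usually represent nonlinear functions by $\alpha$-vectors or features. We next extend the result to such representations.

DEFINITION 4. *A price is **$(L,B)$-simple** if it equals $\varphi(\langle\alpha_1,\eta\rangle,\dots,\langle\alpha_L,\eta\rangle)$, where $\eta$ is the marginal occupancy of the overlap, each $\alpha_l$ has entries in $[-1,1]$, and $\varphi$ is $B$-Lipschitz for the maximum norm on $[-1,1]^L$.*

One example is the maximum of $L$ linear functions with coefficients in $[-B,B]$. The features and the function $\varphi$ may be tailored to the instance.

COROLLARY 1. *In the model of Theorem 2 with $d=1$, every system of $(L,B)$-simple prices satisfies*

$$\bar\upsilon(\lambda)\ge\rho-|\mathcal K|^2B\sqrt{\frac{2\ln(2L)}{2^{T-1}-1}}.$$

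PROOF. Let $k=2^{T-1}-1$. For each unordered pair of clusters, replace $\eta$ in its price by the empirical distribution of $k$ independent traces, and take the expectation. This gives a price system of degree $k$, whose bound is at least $\rho$. By (1), each price changes by at most $B\sqrt{2\ln(2L)/k}$, uniformly over policies. Fewer than $|\mathcal K|^2$ prices occur in Definition 2. □

Any fixed improvement on $\rho$ thus requires $\ln(2L)=\Omega(2^T/B^2)$. Even when $B$ is as large as $2^{T/4}$, the number of features must be doubly exponential in the horizon, like the policy tables they were meant to replace.

### 4.4 Independent Agents

For a fixed degree, neither a shared state nor control of the local states is needed. We use a theorem of Erdős [12]: for fixed $N$ and $l$, a subset of $\{1,\dots,v\}^N$ that contains no product of $N$ sets of size $l$ has $o(v^N)$ points.

THEOREM 3. *For every $k\ge1$ and $\varepsilon>0$, there is an ND-POMDP with the given factors, $T=2$, $|S_0|=1$ and static local states, such that $\bar\upsilon_k=\rho$ and $\upsilon^*\le1+\varepsilon$.*

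PROOF. All polynomials in this proof have degree at most $k$ in each variable, and $q>k+1$.

*The model.* The local state $w_i$ is uniform on $\mathbb F^\times$, and agent $i$ observes it after step 0. Nothing else happens at that step. At step 1, agent $i$ announces $x_i\in\mathbb F^{\mathcal K}$. For each $u\ni i$, it also announces a $Y_u$-valued polynomial $g_{i,u}$ in the variables $(w_j)_{j\in u\setminus\{i\}}$, with zero constant term. Factor $u$ pays $c_u$ if

$$\Phi_ux=b_u+\sum_{i\in u}g_{i,u}(w).$$

*The optimum is small.* Fix a joint policy and a non-packing $P$. By Lemma 2(b), whenever all factors of $P$ pay we have

$$0=1+\sum_i\zeta_i(w),\qquad\text{where }\ \zeta_i=\sum_{u\in P:\,i\in u}\psi_u(g_{i,u}).\tag{4}$$

For each fixed $w_i$, the function $\zeta_i$ is a polynomial in the other variables with zero constant term.

Suppose that (4) holds on a product of sets of size $k+1$. In each coordinate, apply the linear operation that interpolates these $k+1$ points and evaluates at zero. These operations commute and preserve constants. Those in the coordinates other than $i$ annihilate $\zeta_i$. We obtain $0=1$, a contradiction.

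By Erdős's theorem, (4) therefore has probability $o(1)$ as $q\to\infty$, uniformly over policies. For large $q$, (2) gives $\upsilon^*\le1+\varepsilon$.

*Every cluster can be paid in full.* Let $\Gamma_{i,u}$ be the space of $Y_u$-valued polynomials in $(w_j)_{j\in u}$ in which every monomial involves some variable other than $w_i$. Under $\mu_K$, draw independent uniform polynomials $X_i(w_i)$ with $X_i(0)=e_K$, for $i\in K$. Independently for each factor $u$, draw $G_{i,u}\in\Gamma_{i,u}$ uniformly for $i\in u\cap K$, subject to

$$\sum_{i\in u}G_{i,u}=\Phi_uX-b_u\qquad\text{if }u\subseteq K.\tag{5}$$

This is possible because the right side has zero constant term and $|u|\ge2$. Agent $i$ plays a fixed action at step 0. At step 1 it plays $X_i$ and the $G_{i,u}$ with its observed $w_i$ substituted. Every factor inside $K$ then always pays.

*The family is $k$-consistent.* Let $J=K\cap K'$, and condition on the local states of the $k$ episodes. Let $Q_i$ be the set of values taken by $w_i$, and put

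$$\gamma_i(w_i)=\prod_{a\in Q_i}(1-w_i/a).$$

Adding a multiple of $\gamma_i$ to $X_i$ or to $G_{i,u}$ does not change the traces.

First consider a factor $u\subseteq K$ with an agent $o\notin J$. As a condition on $(G_{i,u})_{i\ne o}$, equation (5) only prescribes the coefficients of $w_o,\dots,w_o^k$ in their sum. Choose $i\in u\setminus\{o\}$ and add $\gamma_i(w_i)h(w_o)$ to $G_{i,u}$, where $h(0)=0$. This changes those coefficients arbitrarily and leaves the traces unchanged.

So, whatever $X$ is, the part of the traces of $J$ contributed by $u$ has the same law as if (5) were absent. The same argument applies to $K'$. It remains to compare the $X_i$ with $i\in J$ and the $G_{i,u}$ with $u\subseteq J$.

Put $e=e_{K'}-e_K$ and apply the translation

$$X_i\mapsto X_i+\gamma_ie,\qquad G_{i,u}\mapsto G_{i,u}+\Big(\gamma_i-\prod_{j\in u}\gamma_j\Big)\Phi_{u,i}e.$$

The second increment lies in $\Gamma_{i,u}$, because it vanishes when all variables other than $w_i$ are zero. Both increments are multiples of $\gamma_i$. Equation (5) is preserved, because $\sum_{i\in u}\Phi_{u,i}e=0$ by Lemma 2(a).

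The translation thus carries the uniform law of these polynomials under $\mu_K$ to their uniform law under $\mu_{K'}$, without changing the traces. As in Theorem 2, Lemma 1 gives $\bar\upsilon_k=\rho$. □

The action sets in this construction grow with $k$. The next section shows that the local models must grow.

## 5. CLOSING THE GAP

Let $W$ be the number of trajectories $(s_0^0,\dots,s_0^{T-1})$ with positive probability, and let $n=\max_i|S_i||A_i|$. We show that these two numbers control the degree that prices need. The proof rounds by conditioning on samples, an idea familiar from convex hierarchies and free games [4, 1].

THEOREM 4. *Suppose that rewards lie in $[0,1]$. For every integer $\ell\ge1$ and every $k\ge W\ell+1$,*

$$\bar\upsilon_k\le\bar\upsilon_\infty+T\sum_u|u|\sqrt{\frac{2\ln(2n^{|u|-1})}{\ell}}.$$

*If $\mathcal K$ has a junction tree, $\bar\upsilon_\infty$ may be replaced by $\upsilon^*$.*

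PROOF. For a trajectory $\tau$ of the unaffectable state, let $f_i^{t,\tau}(\pi_i)$ be the conditional law of $(s_i^t,a_i^t)$. The agents are independent given $\tau$, so

$$\upsilon_u(\pi_u)=\sum_{t,\tau}\Pr(\tau)\Big\langle r_u^t(\tau_t,\cdot),\ \bigotimes_{i\in u}f_i^{t,\tau}(\pi_i)\Big\rangle.\tag{6}$$

Let $(\mu_K)$ be an optimal $k$-consistent family. Given a policy, let the *sketch* $\sigma_i$ record $\ell$ independent runs of agent $i$ against each of the $W$ trajectories. Different agents' runs are independent given the policy.

In the definition of consistency, we may condition on any list of $k$ possible trajectories. Doing so gives two facts.

1. The sketches of the agents in $K\cap K'$ have the same joint law under $\mu_K$ and $\mu_{K'}$.
2. The posterior mean $\mathbb E_{\mu_K}[f_i^{t,\tau}(\pi_i)\mid\sigma_i]$ is the same for all clusters $K\ni i$. This uses one further run, against $\tau$.

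For each agent $i$, fix one cluster containing it. Let $\kappa_i(\cdot\mid\sigma_i)$ be the posterior law of $\pi_i$ given $\sigma_i$ in that cluster. Define $\nu_K$ by drawing a policy from $\mu_K$, drawing its sketches, and then redrawing each local policy independently from $\kappa_i(\cdot\mid\sigma_i)$. By the first fact, $(\nu_K)$ is $\infty$-consistent.

We now bound the loss of a factor $u$ with home $K$. By (6) and the second fact, $\mathbb E_{\nu_K}\upsilon_u$ is unchanged if each redraw uses the posterior under $\mu_K$ instead. Call the policies so redrawn $\pi'_i$. The pair $(\pi_i',\sigma_i)$ has the same law as $(\pi_i,\sigma_i)$.

For an array $y=(y^{t,\tau}(s_i,a_i))$, define the seminorm

$$\|y\|=\sum_{t,\tau}\Pr(\tau)\max_{(s_j,a_j)_{j\in u\setminus\{i\}}}\Big|\sum_{s_i,a_i}y^{t,\tau}(s_i,a_i)\,r_u^t\big(\tau_t,(s_j,a_j)_{j\in u}\big)\Big|.$$

Replacing $\pi_i$ by $\pi_i'$ changes (6) by at most $\|f_i(\pi_i)-f_i(\pi'_i)\|$, whatever the other policies are. Let $\hat f_i$ be the array of empirical frequencies in $\sigma_i$. The triangle inequality, the equality of laws and (1) give

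$$\mathbb E\|f_i(\pi_i)-f_i(\pi_i')\|\le2\,\mathbb E\|f_i(\pi_i)-\hat f_i\|\le2T\sqrt{\frac{\ln(2n^{|u|-1})}{2\ell}}.$$

Sum over $i\in u$ and over all factors, and apply Lemma 1. The last statement follows from Section 3.1. □

Without an unaffectable state we have $W=1$. On a tree, degree $O(\log n/\varepsilon^2)$ then gives error $\varepsilon$ per edge and step. This degree does not depend on the horizon, the number of agents, the number of neighbors or the number of observations. A static hidden state multiplies it by at most $|S_0|$.

The exponent of $W$ cannot be lowered. Apply Theorem 2 to a path of three agents split into its edges. Fix $T$, let $q\to\infty$, and take $d$ to be a sufficiently small constant multiple of $q$. A constant gap then persists up to degree $\Omega(q^{T-1})$, while $W\ln n=O(q^{T+1}\log q)$. The ratio of these exponents approaches one as $T$ increases.

The logarithm is needed as well.

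PROPOSITION 1. *For each even $m\ge10$, there is a three-agent path, split into its edges, with $T=2$, $W=1$, rewards in $\{0,1\}$ and $n\le2^{m/2}$, such that $\upsilon^*\le1.9$ and $\bar\upsilon_k=2$ for all $k\le m/10$.*

PROOF. A Hamming ball of radius $m/10$ in $\{0,1\}^m$ has at most $2^{0.47m}$ points. By a union bound, some binary matrix with $m/2$ rows has no nonzero kernel vector of weight at most $m/10$. Let $C$ be its row space. Any $k\le m/10$ coordinates of a uniform word of $C$ are independent and uniform. The same volume bound gives a vector $v$ at distance more than $m/10$ from $C$.

Agent 2 observes its local state, a uniform index $j\le m$, and then plays a bit. Agent 1 plays a word of $C$, and agent 3 plays a word of $C+v$. At the last step, each edge pays 1 if the bit equals the $j$th letter of that neighbor's word. The two words differ in more than a tenth of the positions, so $\upsilon^*\le1.9$.

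In each cluster, let the neighbor choose its word uniformly and let agent 2 copy it. Both clusters are paid in full, and $k$ traces of agent 2 have the same law in both. Lemma 1 completes the proof. □

## 6. EXAMPLE NETWORKS

Theorems 1–3 reduce the worst case of a decomposition to a combinatorial calculation. Table 1 gives the result for some common layouts, with the edges as factors.

| Network | Clusters | Worst-case ratio $\rho$ |
|---|---|---|
| Bipartite, maximum degree $\Delta$ | edges | $\Delta$ |
| Star with $\Delta\ge R$ leaves | all sets of $R+1$ agents | $\Delta/R$ |
| Path with more than $R$ edges | windows of $R$ edges | $1+1/R$ |
| $H\times H$ grid, $2\le R\le H$ | all $R\times R$ blocks | between $(1-\frac1H)\frac R{R-1}$ and $\frac R{R-1}$ |

**Table 1: Worst-case ratio of the best price bound to the optimum, for every fixed degree.**

In the first row, König's edge-coloring theorem covers the edges by $\Delta$ matchings, and the edges at one vertex give the lower bound. In the second, the packings are the sets of at most $R$ edges.

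For the path, deleting every $(R+1)$st edge gives $R+1$ packings that cover each edge $R$ times. Conversely, no packing contains $R+1$ consecutive edges.

For the grid, cutting after every $R$th row and column gives $R$ packings that cover each edge $R-1$ times. Conversely, a component with $v$ agents inside a block meets at least $v/R$ rows and $v/R$ columns, so it has at most $2v(1-1/R)$ edges. A packing therefore contains at most $2H^2(1-1/R)$ of the $2H(H-1)$ edges.

For example, a square grid split into its edges can be overestimated by a factor approaching 4, however its prices of a given degree are tuned. Blocks of nine agents guarantee a factor $3/2$ with no tuning.

## 7. CONCLUSION

Marginal occupancy states suffice to evaluate any policy of an ND-POMDP, but they can conceal the conflicts that an optimality proof must expose. For every network and every family of clusters, the worst-case cost of splitting an upper bound is the covering ratio $\rho$. Improving on it requires larger clusters, prices of degree exponential in the horizon, or doubly exponentially many bounded features. When the unaffectable state has few trajectories, prices of low degree are enough.

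These are worst-case results about the bounds of Definition 2. They do not limit solvers that treat the network as a whole, and they do not predict the gap on a particular benchmark. Two questions remain open: whether the dependence on $\varepsilon$ in Theorem 4 is optimal, and whether the prices it provides can be computed efficiently.
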